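# Mathematical Programs with Equilibrium Constraints beyond Linear Independence: The Cost of B-, M-, and C-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When MPEC-LICQ fails at a feasible point with $b$ biactive pairs, the usual test for B-stationarity examines $2^b$ branches. We show that the relevant exponent is the dimension $d$ of the set of biactive multipliers, which is at most the rank deficiency of the active gradients. Without any constraint qualification, a fixed family of $O(2^{d+o(d)}\log b)$ branches decides B-stationarity. For rational data of length $N$, we decide B-, M-, and C-stationarity in time $2^{d+o(d)}N^{O(1)}$, $(d+1)!\,N^{O(1)}$, and $N^{O(d+1)}$, respectively. The base 2 in the first bound is optimal under the strong exponential time hypothesis. The other two exponents have the right order under the exponential time hypothesis. Thus the strongest of the three conditions is the cheapest to verify.

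We also give an elastic-mode algorithm that solves polynomially many convex quadratic programs per iteration when its parameter $\ell$ is at most logarithmic in the number of pairs. Its accumulation points with $d\le\ell$ are B-stationary, provided that the gradients are Lipschitz, the objective is bounded below, the start is feasible, the iterates are bounded, and MPEC-MFCQ or a weaker regularity condition holds at the accumulation points.

**Key words.** Equilibrium constraints, B-stationarity, M-stationarity, C-stationarity, elastic mode, Helly's theorem, parameterized complexity.

**AMS subject classifications** 90C33, 90C30, 90C60, 65K05

## 1. Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\min_x f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G^Tx\perp H^Tx\ge0. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, and $h:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. The columns $G_i,H_i$ ($i=1,\dots,m$) of $G$ and $H$ are $2m$ distinct coordinate vectors. An algorithm for (1) should find a *B-stationary* point, at which the linearized problem has no feasible descent direction.

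Under the linear independence condition MPEC-LICQ, B-stationarity amounts to a sign condition on a unique multiplier [21]. Most convergence results for B-stationarity rest on this fact; see [9,22] and, recently, [6]. Anitescu, Tseng, and Wright [3] use it to analyze the elastic-mode formulation

$$\begin{aligned}\mathrm{PF}(c):\quad &\min_{x,\zeta}\ f(x)+c\zeta+c(G^Tx)^T(H^Tx)\quad\text{subject to}\\ &g_i(x)\ge-\zeta,\quad |h_i(x)|\le\zeta,\quad 0\le\zeta\le\bar\zeta,\quad G^Tx\ge0,\quad H^Tx\ge0.\end{aligned}\tag{2}$$

They prove that a sequence of second-order points with $c\to\infty$ either terminates at a strongly stationary point, or accumulates only at points that are infeasible or violate MPEC-LICQ. They ask what can be achieved under weaker assumptions, and MPEC-LICQ does fail on one of their test problems.

Two approaches are available when it fails. One settles for weaker conditions, such as C- or M-stationarity and their refinements [5,12]. The other solves linear programs with complementarity constraints [18], or samples their branches at random [13]. The second approach is exponential in the number of biactive pairs in the worst case [19], and checking local optimality is NP-hard even for linear bilevel programs [24]. The known tractable cases have unique biactive multipliers [21,25]. This raises a quantitative question: does the combinatorial difficulty appear all at once when independence is lost, or does it grow with the amount of dependence?

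We show that it grows with the amount of dependence, and we determine the rate. Let $d$ be the dimension of the set of biactive multipliers, and let $N$ be the length of the rational input. Factors polynomial in $N$ are omitted from the following table.

| Condition | Can be decided in time | Cannot be decided in time |
|---|---|---|
| B-stationarity | $2^{d+o(d)}$ | $(2-\gamma)^d$ for any $\gamma>0$, under SETH |
| M-stationarity | $(d+1)!$ | $2^{o(d\log d)}$, under ETH |
| C-stationarity | $N^{O(d)}$ | $F(d)N^{o(d)}$ for any computable $F$, under ETH |

ETH and SETH are the exponential time hypothesis and its strong form. The upper bounds need no constraint qualification. The lower bounds hold for linear data satisfying MPEC-MFCQ. In particular, B-stationarity is decidable in polynomial time when $d=O(\log N)$, however many pairs are biactive. With 1000 biactive pairs and $d=1$, it suffices to examine 22 of the $2^{1000}$ branches.

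The first upper bound combines Helly's theorem with the idea behind color coding [2,17]. The underlying selection problem is a relative of colorful linear programming [4]. These tools are classical, but to our knowledge neither their use for MPEC stationarity nor the classification above has appeared before.

Section 2 gives the definitions and the results we quote. Section 3 proves the bounds in the table, together with a version of the B-stationarity test for inexact multipliers. In Subsection 4.1 we show that the rank deficiency also bounds the number of biactive pairs violated by second-order points of (2). Subsection 4.2 turns the test into a globally convergent algorithm. Section 5 contains examples and discusses limitations.

Throughout, $\|\cdot\|$ is the Euclidean norm.

## 2. Assumptions and Background

### 2.1. Stationarity Conditions and Constraint Qualifications

At a feasible point $x^*$, let $I_g$, $I_G$, and $I_H$ index the vanishing components of $g(x^*)$, $G^Tx^*$, and $H^Tx^*$. The *biactive set* is $\beta=I_G\cap I_H$, and $b=|\beta|$. The active gradients form the indexed family

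$$\mathcal K=\{\nabla g_i(x^*)\}_{i\in I_g}\cup\{\nabla h_i(x^*)\}_{i\le q}\cup\{G_i\}_{i\in I_G}\cup\{H_i\}_{i\in I_H}.$$

MPEC-LICQ means that $\mathcal K$ is linearly independent. MPEC-MFCQ means that no nontrivial combination of $\mathcal K$ with nonnegative coefficients on the $\nabla g_i$ vanishes.

A *weak multiplier* is a vector $(\lambda,\mu,\tau,\nu)$ that vanishes on the inactive constraints and satisfies

$$\nabla f(x^*)=\nabla g(x^*)\lambda+\nabla h(x^*)\mu+G\tau+H\nu,\qquad\lambda\ge0. \tag{3}$$

Let $\Lambda\subset\mathbb R^{2b}$ be the polyhedron of biactive parts $(\tau_i,\nu_i)_{i\in\beta}$ of weak multipliers.

**Definition 1.** The point $x^*$ is *strongly stationary*, *M-stationary*, or *C-stationary* if some element of $\Lambda$ satisfies, for all $i\in\beta$, the respective condition

- $\tau_i\ge0$ and $\nu_i\ge0$;
- either $\tau_i\nu_i=0$, or $\tau_i\ge0$ and $\nu_i\ge0$;
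- $\tau_i\nu_i\ge0$.

The set $X=\{x:0\le G^Tx\perp H^Tx\ge0\}$ is the union of the *branches* $X_\alpha$, $\alpha\in\{0,1\}^m$. The branch $X_\alpha$ consists of the points of $X$ with $H_i^Tx=0$ when $\alpha_i=0$, and $G_i^Tx=0$ when $\alpha_i=1$. The branches through $x^*$ differ only on $\beta$, so we identify them with the elements of $\{0,1\}^\beta$.

**Definition 2.** A vector $s$ is a *descent direction on the branch* $\alpha$ if $x^*+ts\in X_\alpha$ for small $t>0$ and

$$\nabla f(x^*)^Ts<0,\qquad\nabla g_i(x^*)^Ts\ge0\ \ (i\in I_g),\qquad\nabla h(x^*)^Ts=0.$$

The point $x^*$ is *B-stationary* if no branch through it has a descent direction.

Define the half-spaces $D_{i,0}=\{\tau_i\ge0\}$ and $D_{i,1}=\{\nu_i\ge0\}$. By Farkas' lemma,

$$\alpha\text{ has no descent direction}\iff\Lambda\cap\bigcap_{i\in\beta}D_{i,\alpha_i}\ne\emptyset. \tag{4}$$

Strong stationarity implies B-stationarity, which implies M-stationarity [11], which implies C-stationarity. If $f$ is convex and $g,h$ are affine, B-stationarity is equivalent to local optimality.

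### 2.2. Deficiency

**Definition 3.** The *rank deficiency* at $x^*$ is $r=|\mathcal K|-\operatorname{rank}\mathcal K$. The *deficiency* is $d=\dim\Lambda$, with $d=0$ if $\Lambda$ is empty.

The linear equation in (3) has an empty or $r$-dimensional solution set, so $d\le r$. MPEC-LICQ is the case $r=0$, and the partial MPEC-LICQ of [25] implies $d=0$.

The deficiency can be small while $b$ is large. If MPEC-LICQ holds after $\ell$ of the constraints in $g$ and $h$ are deleted, then $r\le\ell$. The same bound holds for every member of an $\ell$-parameter family that satisfies MPEC-LICQ when the parameters are treated as variables. The latter condition is generic [23].

### 2.3. Results from Convexity and Complexity

Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.

**Definition 4.** A family $U\subset\{0,1\}^I$ is *$k$-universal* if every 0–1 pattern on at most $k$ indices of $I$ is the restriction of some member of $U$.

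For $|I|\ge2$ and $k\le|I|$, a $k$-universal family of size $2^kk^{O(\log k)}\log|I|$ can be constructed in time $2^kk^{O(\log k)}|I|^{O(1)}$ [17]. For $k>|I|$ we take all of $\{0,1\}^I$. For $k=2$, number the indices in binary and take the digit vectors, their complements, and the two constant vectors. This gives $2\lceil\log_2|I|\rceil+2$ members.

In statements about running time, the input consists of $\nabla f(x^*)$ and $\mathcal K$. These are assumed rational, with total bit length $N$, and algorithms are deterministic. Linear programming decides the solvability of weak and strict linear inequalities in polynomial time, and it computes affine hulls of polyhedra. In particular, it computes $d$.

ETH asserts that, for some $\delta>0$, 3-SAT on $n_0$ variables cannot be solved in time $O(2^{\delta n_0})$. SETH asserts that, for each $\gamma>0$, there is a $k$ for which $k$-SAT cannot be solved in time $O((2-\gamma)^{n_0})$. We use three known facts.

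- **(F1)** [14] Fix $k$ and $\eta>0$. In time $2^{\eta n_0}n_0^{O(1)}$, a $k$-CNF formula can be written as a disjunction of at most $2^{\eta n_0}$ $k$-CNF formulas on the same variables, each with $O(n_0)$ clauses.
- **(F2)** [15] Given a graph on $\{1,\dots,k\}^2$, ask whether some permutation $\pi$ makes the vertices $(t,\pi(t))$ pairwise adjacent. Under ETH, this cannot be decided in time $2^{o(k\log k)}$.
- **(F3)** [7,8] The $k$-clique problem is W[1]-hard. Under ETH, it cannot be solved on $n_0$ vertices in time $F(k)n_0^{o(k)}$ for any computable $F$.

## 3. The Cost of Verifying Stationarity

### 3.1. B-Stationarity

By (4), a descent direction on a branch corresponds to an inconsistent system of half-spaces in $\Lambda$. At most $d+1$ of these half-spaces account for the inconsistency, so the choices made at the other pairs do not matter.

**Theorem 1.** *Let $x^*$ be a feasible point of (1) with deficiency $d$.*

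*(a) If a branch $\alpha$ has a descent direction, there is a set $I\subset\beta$ with $|I|\le d+1$ such that every branch through $x^*$ that agrees with $\alpha$ on $I$ has a descent direction.*

*(b) If $x^*$ is not B-stationary, a uniformly random branch through $x^*$ has a descent direction with probability at least $2^{-(d+1)}$.*

*(c) Let $U\subset\{0,1\}^\beta$ be $(d+1)$-universal. Then $x^*$ is B-stationary if and only if no branch in $U$ has a descent direction.*

*(d) For rational data, one can either certify B-stationarity or compute a descent direction in time $2^{d+o(d)}N^{O(1)}$.*

*Proof.* (a) If $\Lambda=\emptyset$, take $I=\emptyset$ and use (4). Otherwise, the convex sets $\Lambda\cap D_{i,\alpha_i}$, $i\in\beta$, lie in an affine space of dimension $d$, and by (4) they have no common point. Helly's theorem gives a set $I$ of at most $d+1$ indices with

$$\Lambda\cap\bigcap_{i\in I}D_{i,\alpha_i}=\emptyset.$$

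If $\alpha'$ agrees with $\alpha$ on $I$, the intersection in (4) for $\alpha'$ is contained in this empty set. Hence $\alpha'$ has a descent direction.

Parts (b) and (c) follow, because a random branch agrees with $\alpha$ on $I$ with probability $2^{-|I|}$, and some member of $U$ agrees with $\alpha$ on $I$. For (d), compute $d$, construct $U$, and solve one linear program for each member of $U$. □

For $d=0$, the two constant vectors form a suitable family, and the test reduces to strong stationarity.

Suppose that $\Lambda$ is a nonempty product of polyhedra over a partition of the pairs. The intersection in (4) is then empty exactly when it is empty in one factor. In this case $d$ may be replaced in (a)–(c) by the largest dimension of a factor.

### 3.2. Inexact Multipliers

Rank is unstable under perturbation, so we also give a version of Theorem 1(c) with tolerances. Fix any point $x$, and choose sets $I_g,I_G,I_H$ of constraints to be treated as active, for example by a threshold. Put $\beta=I_G\cap I_H$.

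Let $J$ have as its columns the gradients at $x$ of these constraints and of $h$. A corresponding vector $y=(\lambda,\mu,\tau,\nu)$ is *$\alpha$-admissible* if $\lambda\ge0$ and $y\in D_{i,\alpha_i}$ for all $i\in\beta$.

**Theorem 2.** *Let $U\subset\{0,1\}^\beta$ be $(\ell+1)$-universal, and let $\epsilon\ge0$. Suppose that each $u\in U$ has a $u$-admissible vector $y^u$ with $\|\nabla f(x)-Jy^u\|\le\epsilon$. Then every $\alpha\in\{0,1\}^\beta$ has an $\alpha$-admissible vector $y$ with*

$$\|\nabla f(x)-Jy\|_\infty\le\epsilon+\eta$$

*in each of the following cases.*

*(a) For some $\sigma>0$, we have $\|Jy\|\ge\sigma\|y\|$ on a subspace of codimension at most $\ell$, and $\eta=2\epsilon/\sigma$.*

*(b) Each $y^u$ satisfies $\|(\lambda^u,\mu^u)\|_1\le c$, the gradients of the $g_i$ and $h_i$ at $x$ have norm at most $M$, and $\eta=(cM+\epsilon)/\sqrt{\ell+1}$.*

*Proof.* Assume that $\beta\ne\emptyset$, since otherwise there is nothing to prove. Let $Y$ be the convex hull of the vectors $y^u$. Each $y\in Y$ has $\lambda\ge0$ and $\|\nabla f(x)-Jy\|\le\epsilon$.

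Fix $\alpha$ and write $D_i=D_{i,\alpha_i}$. By universality, any $\ell+1$ or fewer of the $D_i$ have a common point in $Y$.

It suffices to find $y\in Y$ that violates each of these sign conditions by at most $\eta$. Replacing the offending components by zero then changes the residual by at most $\eta$ in the maximum norm, because the $G_i$ and $H_i$ are distinct coordinate vectors.

(a) Let $\Pi$ be a linear map into $\mathbb R^\ell$ whose kernel is the given subspace. Helly's theorem, applied to the sets $\Pi(Y\cap D_i)$, gives points $y^{(i)}\in Y\cap D_i$ with a common image. For any two of them,

$$\sigma\|y^{(i)}-y^{(j)}\|\le\|J(y^{(i)}-y^{(j)})\|\le2\epsilon.$$

Any one of these points therefore has the required property.

(b) We use the projection argument familiar from dimension-free Helly theorems [1]. Let $Z$ be the compact convex set of biactive parts of elements of $Y$. The definition of the residual shows that $Z$ lies in the ball of radius $R=cM+\epsilon$ about

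$$\bar z=(G_i^T\nabla f(x),H_i^T\nabla f(x))_{i\in\beta}.$$

Put $Z_0=Z$, and let $z_j$ be the projection of $\bar z$ onto $Z_j$. If $z_j$ violates some $D_i$ by more than $\eta$, put $Z_{j+1}=Z_j\cap D_i$. This set is nonempty for $j\le\ell$. Since $z_{j+1}\in Z_j$, the projection inequality gives

$$\|z_{j+1}-\bar z\|^2\ge\|z_j-\bar z\|^2+\|z_{j+1}-z_j\|^2>\|z_j-\bar z\|^2+\eta^2.$$

After $\ell+1$ such steps we would have $\|z_{\ell+1}-\bar z\|^2>(\ell+1)\eta^2=R^2$, which is impossible. Thus some $z_j$ violates no sign condition by more than $\eta$. □

Part (a) replaces the rank deficiency by the number of small singular values. Part (b) makes no assumption on rank, and its multiplier bound is the one enforced by the elastic term $c\zeta$.

For example, take $\epsilon=0$ at a feasible point satisfying MPEC-MFCQ, where a bound $c$ on all weak multipliers exists. Then $2^{O(1+c^2M^2/\eta^2)}\log(b+2)$ linear programs either produce a descent direction or certify all $2^b$ branches to accuracy $\eta$.

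### 3.3. M-Stationarity and C-Stationarity

B-stationarity allows a different multiplier for each branch. The two weaker conditions require a single multiplier in a nonconvex set, and they call for different algorithms.

**Theorem 3.** *For rational data, M-stationarity of a feasible point can be decided in time $(d+1)!\,N^{O(1)}$. C-stationarity can be decided in time $(4b+1)^dN^{O(1)}$.*

*Proof.* For M-stationarity we use a search tree. Each node is a polyhedron $\Lambda'$ obtained from $\Lambda$ by setting some coordinates to zero, and the root is $\Lambda$. An empty node is discarded.

At a nonempty node, call a pair $i$ *settled* if $\tau_i$ or $\nu_i$ vanishes identically on $\Lambda'$. Test whether the inequalities

$$\tau_i\ge0,\quad\nu_i\ge0\qquad\text{for all unsettled }i \tag{5}$$

have a solution in $\Lambda'$. Any such solution proves M-stationarity.

If there is none, delete inequalities one at a time to obtain an inclusion-minimal subsystem of (5) with no solution in $\Lambda'$. By Helly's theorem, it has at most $\dim\Lambda'+1$ members. Create one child for each member: impose $\nu_i=0$ if the member is $\tau_i\ge0$, and impose $\tau_i=0$ if it is $\nu_i\ge0$.

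Every point of $\Lambda'$ violates a member of the subsystem. If that point satisfies the M-stationarity conditions, the other multiplier in the same pair must vanish, so the point belongs to a child. The search therefore loses no solution.

The pair used to form a child was unsettled, so the child is empty or has smaller dimension. Let $T(j)$ bound the number of nodes in a tree whose root has dimension at most $j$. Then we may take $T(-1)=1$ and $T(j)=1+(j+1)T(j-1)$, which gives

$$T(d)=(d+1)!\sum_{j=0}^{d+1}\frac1{j!}<3(d+1)!.$$

Each node requires polynomially many linear programs.

C-stationarity depends only on the signs of the $2b$ coordinates. A collection of $2b$ affine functions on $\mathbb R^d$ realizes at most

$$\sum_{j\le d}2^j\binom{2b}{j}\le(4b+1)^d$$

sign vectors. Enumerate those realized on $\Lambda$ by extending feasible sign vectors one coordinate at a time, testing each extension by linear programming. The same count bounds the number of vectors kept at every stage. □

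### 3.4. Lower Bounds

We state the lower bounds in terms of $r$. Since $d\le r$, they imply those in the introduction.

**Theorem 4.** *Consider instances of (1) with rational linear $f$ and $g$, no equality constraints, and MPEC-MFCQ at $x^*=0$.*

*(a) Under SETH, B-stationarity of $x^*$ cannot be decided in time $(2-\gamma)^rN^{O(1)}$ for any $\gamma\in(0,1)$.*

*(b) Under ETH, M-stationarity of $x^*$ cannot be decided in time $2^{o(r\log r)}N^{O(1)}$.*

*(c) Deciding C-stationarity of $x^*$ is W[1]-hard with parameter $r$. Under ETH, it cannot be done in time $F(r)N^{o(r)}$ for any computable $F$.*

*Proof.* By Lemma 1 in the appendix, it suffices to specify two things: a system of linear inequalities in $r$ unknowns with trivial recession cone, and affine functions $\tau_i,\nu_i$ of those unknowns. The set $\Lambda$ is then the image of the solution set $P$.

(a) Take a $k$-CNF formula with $n_0$ variables and $O(n_0)$ clauses, and encode truth values by $\pm1$. Following a common device in SETH reductions (see [8]), divide the clauses into $j_0=O(n_0/\log n_0)$ groups of at most $\lceil\log_2n_0\rceil$ clauses each.

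Let $V_j$ be the set of variables in group $j$. Let $A_j\subset\{-1,1\}^{V_j}$ consist of the assignments that satisfy all clauses in that group, so that $|A_j|\le(2n_0)^k$. If some $A_j$ is empty, the formula is unsatisfiable. Otherwise, define $P$ in the unknowns $(w,\theta)\in\mathbb R^{n_0}\times\mathbb R^{j_0}$ by

$$-1\le w_i\le1,\qquad\theta_j\ge\sum_{i\in V_j}a_iw_i\quad(a\in A_j),\qquad\sum_j\theta_j\le\sum_j|V_j|-1.$$

A recession direction has $w=0$, $\theta\ge0$, and $\sum_j\theta_j\le0$, so it is zero. Introduce the $n_0$ pairs

$$\tau_i=w_i-1,\qquad\nu_i=-w_i-1.$$

On $P$, the sign conditions of a branch force $w$ to equal a specified vector in $\{-1,1\}^{n_0}$, and every such vector arises from a branch. For this $w$, the least admissible $\theta_j$ equals $|V_j|$ if $w$ satisfies group $j$. It is at most $|V_j|-2$ otherwise. By (4), the branch has a descent direction exactly when $w$ satisfies the formula.

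Thus $x^*$ is B-stationary if and only if the formula is unsatisfiable. The instance has polynomial size, and $r=n_0+o(n_0)$.

Suppose that an algorithm as in (a) exists. Choose $\eta>0$ with $2^\eta(2-\gamma)<2-\gamma/2$, and apply (F1). We obtain an $O((2-\gamma/2)^{n_0})$ algorithm for $k$-SAT for every $k$, contrary to SETH.

(b) We reduce from the problem in (F2), with $k\ge2$. Put $\omega_t=(2k)^{k-t}$ and $\Omega_s=\omega_1+\dots+\omega_s$, with $\Omega_0=0$. For $S\subset\{1,\dots,k\}$ and $w\in\mathbb R^k$, define

$$\psi_S(w)=\Omega_{|S|}-\sum_{i\in S}w_i.$$

Let $P_0$ be given by $\psi_S\ge0$ for all $S$, with equality for the full set. A recession direction has nonpositive entries that sum to zero, so it is zero. For each $S$ with $1\le s=|S|\le k-1$, introduce the pair

$$\nu_S=\psi_S,\qquad\tau_S=\psi_S-(\omega_s-\omega_{s+1}).$$

Since $\nu_S\ge0$ on $P_0$, the M-stationarity conditions read

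$$\psi_S=0\quad\text{or}\quad\psi_S\ge\omega_s-\omega_{s+1}. \tag{6}$$

For a permutation $\pi$, define $w^\pi$ by $w^\pi_{\pi(t)}=\omega_t$. We claim that these points are exactly the solutions of (6) in $P_0$.

If $S=\{\pi(1),\dots,\pi(s)\}$, then $\psi_S(w^\pi)=0$. Any other set of size $s$ has weight at most $\Omega_{s-1}+\omega_{s+1}$. Hence $w^\pi$ lies in $P_0$ and satisfies (6).

Conversely, let $w\in P_0$ satisfy (6). Suppose that $\psi_S(w)=0$ for a set of size $s\le k-2$, as is true of the empty set. The entries outside $S$ sum to $\Omega_k-\Omega_s\ge\omega_{s+1}$. Some $j\notin S$ therefore has $w_j\ge\omega_{s+1}/k>\omega_{s+2}$, and so

$$\psi_{S\cup\{j\}}(w)=\omega_{s+1}-w_j<\omega_{s+1}-\omega_{s+2}.$$

Condition (6) forces $\psi_{S\cup\{j\}}(w)=0$, that is, $w_j=\omega_{s+1}$. Induction and the equation for the full set give $w=w^\pi$ for some $\pi$. This proves the claim.

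It remains to encode the graph. For each nonadjacent pair of vertices $(s,i)$ and $(t,j)$ with $s\ne t$, add the inequalities

$$\psi_S+\psi_{S\cup\{i\}}+\psi_T+\psi_{T\cup\{j\}}\ge1 \tag{7}$$

for all $S\not\ni i$ of size $s-1$ and all $T\not\ni j$ of size $t-1$. Call the resulting set $P$.

At $w^\pi$, the four terms in (7) are nonnegative integers. They all vanish exactly when the four sets are initial segments of $\pi$. Thus $w^\pi$ violates one of the inequalities for this vertex pair exactly when $\pi(s)=i$ and $\pi(t)=j$.

It follows that $x^*$ is M-stationary if and only if the graph has the required permutation. The instance has $r=k$ and is constructed in time $2^{O(k)}$. An algorithm as in (b) would therefore contradict (F2).

(c) We exclude strips from a box, in the spirit of the geometric reductions in [10]. If $\phi$ is affine and $a<a'$, the pair $(\tau,\nu)=(\phi-a,\phi-a')$ satisfies $\tau\nu\ge0$ exactly when $\phi\notin(a,a')$.

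Given a graph on $\{0,\dots,n_0-1\}$, let $P=[0,n_0-1]^k$. For each coordinate $w_s$, exclude the intervals $(j,j+1)$ for $0\le j\le n_0-2$. This forces $w$ to be integral.

For all $s<t$ and all ordered pairs $(i,j)$ of equal or nonadjacent vertices, exclude

$$n_0w_s+w_t\in(n_0i+j-1,\ n_0i+j+1).$$

Among the integer points of $P$, this removes exactly those with $(w_s,w_t)=(i,j)$. Hence $x^*$ is C-stationary if and only if the graph has a $k$-clique. The instance has polynomial size and $r=k$, so (F3) applies. □

## 4. Global Convergence Results

### 4.1. A Sequence of Inexact Second-Order Points

We first examine the formulation (2), assuming in this subsection that $f,g,h$ are twice continuously differentiable. Let $x^k$ be the $x$-part of an inexact second-order point of $\mathrm{PF}(c_k)$, with multipliers $\lambda^k$ for $g$ and net multipliers $\mu^k$ for $h$. The second-order condition of [3, Definition 7] implies that, for a constant $C$ independent of $k$,

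$$s^T\Big(\nabla^2f-\sum_i\lambda_i^k\nabla^2g_i-\sum_i\mu_i^k\nabla^2h_i\Big)(x^k)\,s+2c_k(G^Ts)^T(H^Ts)\ge-C\|s\|^2. \tag{8}$$

Here $s$ is any vector orthogonal to the gradients at $x^k$ of the active bounds, of all $h_i$, and of those $g_i$ with $g_i(x^k)\le\delta_k$.

For $r=0$, the next result is the step that gives exact complementarity of the biactive pairs in [3, Theorems 4 and 5]. Its proof extends their negative curvature argument.

**Theorem 5.** *Suppose that (8) holds, that $c_k\to\infty$ and $\delta_k\to0$, and that $\{(\lambda^k,\mu^k)\}$ is bounded. Let $x^k\to x^*$, where $x^*$ is feasible and has rank deficiency $r$. Then, for all large $k$, at most $r$ indices $i\in\beta$ have both $G_i^Tx^k>0$ and $H_i^Tx^k>0$.*

*Proof.* Suppose not. Along a subsequence, a fixed set $W\subset\beta$ of $r+1$ pairs has both components positive. For $w\in\mathbb R^W$, consider the following system, which has one equation for each member of $\mathcal K$:

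$$\begin{gathered}G_i^Ts=w_i,\quad H_i^Ts=-w_i\quad(i\in W),\\ G_i^Ts=0\quad(i\in I_G\setminus W),\qquad H_i^Ts=0\quad(i\in I_H\setminus W),\\ \nabla g_i(x^k)^Ts=0\quad(i\in I_g),\qquad\nabla h(x^k)^Ts=0.\end{gathered}$$

Select $|\mathcal K|-r$ equations whose gradients are independent at $x^*$. For large $k$, their least-norm solution is $s=R_kw$, where the matrices $R_k$ are bounded.

The remaining equations impose $r$ homogeneous linear conditions on $w\in\mathbb R^{r+1}$. Choose a solution with $\|w\|=1$. The resulting directions $s$ are bounded, and they are admissible in (8) for large $k$.

Every pair outside $W$ has $G_i^Ts=0$ or $H_i^Ts=0$, so $(G^Ts)^T(H^Ts)=-1$. The left side of (8) is then $O(1)-2c_k$, while its right side is bounded. This is a contradiction. □

Example 2 below shows that $r$ violated pairs can persist for every large $c$. Increasing the penalty alone therefore need not give exact complementarity.

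### 4.2. An Algorithm Based on Universal Families

We now keep the elastic variable for $g$ and $h$, enforce $x\in X$ exactly, and use Theorem 1 to select branches. Define

$$V(x)=\max\{0,\ \max_i(-g_i(x)),\ \max_i|h_i(x)|\},\qquad\varphi_c=f+cV.$$

**Assumption 1.** The gradients of $f$, $g_i$, and $h_i$ are Lipschitz continuous with a known constant $K>0$. The function $f$ is bounded below on $X$. A feasible point $\bar x$ of (1) is available.

For $x\in X$, a branch $\alpha$, and $\rho=K(1+c)$, consider the convex quadratic program

$$\begin{aligned}\min_{s,\ \zeta\ge0}\quad&\nabla f(x)^Ts+c\zeta+\tfrac\rho2\|s\|^2\\ \text{subject to}\quad&g_i(x)+\nabla g_i(x)^Ts\ge-\zeta,\quad|h_i(x)+\nabla h_i(x)^Ts|\le\zeta,\quad x+s\in X_\alpha.\end{aligned}\tag{9}$$

Fix an integer $\ell\ge0$ and an $(\ell+1)$-universal family $U\subset\{0,1\}^m$. Order the pairs by increasing $G_i^Tx+H_i^Tx$. For $j=0,\dots,m$ and $u\in U$, define the branch $\alpha(j,u)$ as follows:

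- On the first $j$ pairs, it agrees with $u$.
- On each other pair, it is 0 if $G_i^Tx\ge H_i^Tx$, and 1 otherwise.

Trying every $j$ takes the place of the tolerance used to identify nearly biactive pairs in [9].

Let $\Delta(x,c)$ be $cV(x)$ minus the smallest optimal value of (9) over these branches. Let $s(x,c)$ be a step attaining that value. The branch with $j=0$ contains $x$, so $\Delta(x,c)\ge0$. Assumption 1 gives

$$\varphi_c(x+s(x,c))\le\varphi_c(x)-\Delta(x,c). \tag{10}$$

**Algorithm Elastic-Branch**

> Set $x^0=\bar x$ and $c_0=1$.
>
> **for** $k=0,1,2,\dots$
>
> &emsp;**if** $\Delta(x^k,c_k)\ge V(x^k)$,
>
> &emsp;&emsp;set $x^{k+1}=x^k+s(x^k,c_k)$ and $c_{k+1}=c_k$;
>
> &emsp;**else**
>
> &emsp;&emsp;set $c_{k+1}=2c_k$, and let $x^{k+1}$ minimize $\varphi_{c_{k+1}}$ over $\{x^k,\bar x\}$;
>
> &emsp;**end (if)**
>
> **end (for)**

Each iteration solves at most $(m+1)|U|$ convex quadratic programs. This number is polynomial in $m$ when $\ell=O(\log m)$. The comparison with $\bar x$ follows the discussion of Assumption 1 in [3].

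**Definition 5.** A feasible point $x^*$ is *branchwise regular* if there is a constant $\kappa$ with the following property. For each branch $X_\alpha$ through $x^*$ and each $x\in X_\alpha$ sufficiently near $x^*$, some $s$ with $\|s\|\le\kappa V(x)$ is feasible for (9) with $\zeta=0$.

Every feasible point is branchwise regular when $g$ and $h$ are affine, by Hoffman's error bound [16]. By Robinson's stability theorem [20], the property also holds when each branch problem through $x^*$ satisfies MFCQ. In particular, it holds under MPEC-MFCQ.

**Theorem 6.** *Under Assumption 1, Algorithm Elastic-Branch has the following properties.*

*(a) Every accumulation point of $\{x^k\}$ is feasible.*

*(b) Let $c>0$, and let $x^*$ be a feasible point of deficiency at most $\ell$ that is not B-stationary. Then $\Delta(\cdot,c)$ is bounded away from zero on a neighborhood of $x^*$ in $X$.*

*(c) If $\{c_k\}$ is bounded, every accumulation point of deficiency at most $\ell$ is B-stationary.*

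*(d) If $\{x^k\}$ is bounded and all its accumulation points are branchwise regular, then $\{c_k\}$ is bounded.*

*Proof.* (a) By (10) and the update rule, $\varphi_{c_k}(x^k)\le f(\bar x)$ for all $k$. If $c_k\to\infty$, then

$$V(x^k)\le\frac{f(\bar x)-\inf_Xf}{c_k}\to0.$$

Otherwise, $c_k$ is eventually constant and every later step is accepted. By (10), the numbers $\Delta(x^k,c_k)$ are then summable, and $V(x^k)\le\Delta(x^k,c_k)\to0$. Since $X$ is closed, (a) follows in both cases.

(b) The restriction of $U$ to $\beta$ is $(d+1)$-universal. By Theorem 1(c), some branch $\alpha$ through $x^*$ agrees on $\beta$ with a member $u\in U$ and has a descent direction $s^*$.

Fix $t>0$ so small that $x^*+ts^*\in X_\alpha$, $g(x^*)+t\nabla g(x^*)^Ts^*\ge0$, and

$$\gamma:=-t\nabla f(x^*)^Ts^*-\tfrac\rho2t^2\|s^*\|^2>0.$$

For $x\in X$ near $x^*$, the pairs in $\beta$ are the first $b$ in the ordering. Every other pair has the same positive component as at $x^*$. Hence $\alpha(b,u)=\alpha$.

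In (9), take $s=x^*+ts^*-x$ and the least feasible $\zeta$. As $x\to x^*$, we have $s\to ts^*$ and $\zeta\to0$, so the objective value tends to $-\gamma$. Thus $\Delta(x,c)\ge\gamma/2$ near $x^*$.

(c) If $\{c_k\}$ is bounded, it is eventually constant, and the proof of (a) shows that $\Delta(x^k,c_k)\to0$. The assertion follows from (a) and (b).

(d) Suppose that the penalty is doubled infinitely often. Pass to a subsequence of these iterations along which $x^k\to x^*$ and the branch with $j=0$ is a fixed $X_\alpha$. This branch is closed, so it contains $x^*$. By (a), $x^*$ is feasible and $V(x^k)\to0$.

Using the step from Definition 5 in (9), we obtain

$$\Delta(x^k,c_k)\ge V(x^k)\Big(c_k-\kappa\|\nabla f(x^k)\|-\tfrac12K(1+c_k)\kappa^2V(x^k)\Big).$$

The factor in parentheses tends to infinity. Hence $\Delta(x^k,c_k)\ge V(x^k)$ for large $k$ in the subsequence, contradicting the test that caused the doubling. □

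Part (b) also supplies a stopping test. If $V(x)=\Delta(x,c)=0$ at a point of deficiency at most $\ell$, that point is B-stationary.

## 5. Discussion and Examples

The first example shows that the numerical bounds in Theorem 1(a)–(c) cannot be improved. No complexity hypothesis is involved.

*Example 1.* Fix a set $I$ of $d+1$ pairs and a pattern $\alpha\in\{0,1\}^I$. Use the $2m$ complementarity variables and one free variable $t$. Minimize $-t$ subject to the complementarity constraints and, for $i\in I$,

$$t\le G_i^Tx\quad\text{if }\alpha_i=0,\qquad t\le H_i^Tx\quad\text{if }\alpha_i=1.$$

At the origin, MPEC-MFCQ holds. The multipliers of the displayed constraints range over a $d$-dimensional simplex, and the deficiency and rank deficiency both equal $d$.

A descent direction must increase every variable on the right sides. It therefore exists exactly on the branches that agree with $\alpha$ on $I$, which form a fraction $2^{-(d+1)}$ of all branches.

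Combining this example with Theorem 1(c) gives a characterization for $b\ge d+1$. A fixed family of branches decides B-stationarity at all points with $b$ biactive pairs and deficiency at most $d$ *if and only if* it is $(d+1)$-universal.

The second example shows that Theorem 5 is sharp.

*Example 2.* Consider $r\ge1$ copies of a variant of an example in [21]:

$$\min\ -\sum_{j=1}^rt_j\quad\text{subject to}\quad t_j\le x_j,\quad t_j\le y_j,\quad0\le x_j\perp y_j\ge0.$$

The origin is a global minimizer, and its rank deficiency is $r$. It is B-stationary. It is not strongly stationary, because every weak multiplier has $\tau_j+\nu_j=-1$.

For $c\ge r$, the point $x_j=y_j=t_j=1/(2c)$, $\zeta=0$ is a first-order point of $\mathrm{PF}(c)$, with all multipliers $\lambda_i=1/2$. Directions in the null space of the active constraints change $x_j$, $y_j$, and $t_j$ by the same amount, so the Hessian is positive semidefinite there. These are therefore second-order points, and they violate all $r$ pairs.

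In this example $\Lambda$ is a product of segments. By the remark after Theorem 1, the origin can be certified with $2\lceil\log_2r\rceil+2$ linear programs.

Our results have several limitations. The deficiency can be comparable to $b$, and Theorem 1 then gives no gain. Theorem 4(a) shows that, under SETH, this cannot be avoided in general. Definition 2 concerns the linearized problem, so a constraint qualification is still needed for B-stationarity to be necessary for local optimality. Finally, Theorem 6 is an asymptotic result with a bound on the number of subproblems per iteration. It does not bound the total work, and we report no numerical experiments.

## A. A Technical Lemma

**Lemma 1.** *Let $P=\{w\in\mathbb R^r:Aw\le a\}$ have rational data, and suppose that $Aw\le0$ only for $w=0$. Let $z:\mathbb R^r\to\mathbb R^{2b}$ be a rational affine map. In polynomial time, one can construct an instance of (1) with linear $f$ and $g$ and no equality constraints that has the following properties at $x^*=0$: there are $b$ biactive pairs, MPEC-MFCQ holds, the rank deficiency is $r$, and $\Lambda=z(P)$.*

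*Proof.* Let $A$ have $p$ rows. The hypothesis implies that $A$ has full column rank. Hence $w$ is an affine function of the slack $\lambda=a-Aw$, and we can write $z(w)=t-T\lambda$ for rational $t$ and $T$.

Let the rows of $B\in\mathbb Q^{(p-r)\times p}$ form a basis of the null space of $A^T$. The slacks of points of $P$ are exactly the solutions of $\lambda\ge0$, $B\lambda=Ba$.

Use variables $x'\in\mathbb R^{2b}$ and $x''\in\mathbb R^{p-r}$, and impose the $b$ complementarity constraints on $x'$. Consider the problem of minimizing

$$t^Tx'+(Ba)^Tx''\quad\text{subject also to}\quad T^Tx'+B^Tx''\ge0.$$

All constraints are active at the origin. There, (3) becomes

$$(\tau,\nu)=t-T\lambda,\qquad B\lambda=Ba,\qquad\lambda\ge0,$$

so $\Lambda=z(P)$.

Since $B$ has full row rank, the $2b+p$ active gradients span $\mathbb R^{2b+p-r}$. The rank deficiency is therefore $r$.

Finally, consider a vanishing combination of these gradients with $\lambda\ge0$. It has $B\lambda=0$, so $\lambda=-Aw$ for some $w$ with $Aw\le0$. Thus $w=0$ and $\lambda=0$, and the remaining coefficients vanish as well. This is MPEC-MFCQ. □
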